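# Sharp Iteration Bounds for the Rank-Two Feasible Direction Algorithm for Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-two feasible direction algorithm of Mu and Zhang stops within $n\kappa/\epsilon^2$ iterations, where $n$ is the dimension, $\kappa$ the condition number of the cost matrix, and $\epsilon$ the tolerance. We show that the worst-case number of iterations has order exactly $n(\kappa-1)/\epsilon^2$ for large $n$ and $n(\kappa-1)2^{-cn}\le\epsilon\le c\sqrt n\,(\kappa-1)/(\kappa+1)$, where $c>0$ is an absolute constant. The examples are max-cut problems with nonnegative weights. For fixed $\kappa$, this range is optimal up to the value of $c$: above it the algorithm stops at once, and below it the worst case becomes $2^{\Theta(n)}/\epsilon$. A second family of weighted graphs, with condition number polylogarithmic in $n/\epsilon$, attains the bound up to polylogarithmic factors from a uniformly random initial point.

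## 1. Introduction

A binary quadratic program, after homogenization and a shift of the diagonal, asks for the maximum of $x^TCx$ over $x\in\{-1,1\}^n$, where $C$ is real and positive definite. Its rank-two relaxation replaces each sign by a point of the unit circle $\mathbb T\subset\mathbb C$:
$$\max\ f(z)=z^*Cz\qquad\text{s.t.}\quad z\in\mathbb T^n.\tag{1}$$
Burer, Monteiro, and Zhang [1] proposed this model as a cheap substitute for the semidefinite relaxation. Mu and Zhang [2] solve it by the iteration
$$z_v^{k+1}=\frac{(Cz^k)_v}{|(Cz^k)_v|},\qquad v=1,\dots,n,\tag{2}$$
which stops when $d^k=z^{k+1}-z^k$ satisfies $\|d^k\|<\epsilon$. They bound the number of iterations by $n\kappa/\epsilon^2$, where $\kappa$ is the condition number of $C$ [2, Lemma 6]. Their complexity comparison with interior point methods rests on this bound.

Similar upper bounds hold for the generalized power method [3], Riemannian gradient descent [4], and block-coordinate maximization [5]. For general smooth functions, the exponent of $\epsilon$ cannot be improved [6, 7], and gradient descent from a random point can need exponential time to pass saddle points [8]. Those examples use specially shaped objectives, whereas in (1) only a matrix can be chosen. Published negative results for low-rank max-cut relaxations, such as [9], concern spurious local optima. We know of no lower bound that matches [2].

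In this paper, we determine how far the bound of [2] can be improved. Let $K(n,\kappa,\epsilon)$ be the worst-case number of iterations. For large $n$ and $0<\epsilon\le c\sqrt n\,(\kappa-1)/(\kappa+1)$, we prove
$$c\min\left\{\frac{n(\kappa-1)}{\epsilon^2},\frac{2^{cn}}{\epsilon}\right\}\le K(n,\kappa,\epsilon)\le\min\left\{\frac{n(\kappa-1)}{\epsilon^2},\frac{16\kappa n^{3/2}18^n}{\epsilon}\right\}.\tag{3}$$
Section 2 gives the upper bounds, and Sections 3 and 4 give the lower bound. Section 5 treats random initial points, with polylogarithmic condition number and a polylogarithmic loss.

Several ideas are borrowed. A long valley made by repeated angle doubling appears in Nesterov's Chebyshev–Rosenbrock function; see Jarre [10]. Doubling an angle by a linkage goes back to Kempe, and the removal of degenerate positions is treated in [11, 12]. Curves of stable equilibria for energies of the form (1) were constructed by Sclosa [13]. Lemma 2 adapts the method of D'Acunto and Kurdyka [14] for bounding the length of gradient trajectories. The main new step is a chain of doublers whose total loss is a constant factor, independent of its length. A constant loss in each doubler would spoil the exponent of $\epsilon$.

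## 2. Upper Bounds for the Rank-Two Feasible Direction Algorithm

Scaling $C$ does not change (2), so we assume that its spectrum lies in $[1,\kappa]$. Precisely, $K(n,\kappa,\epsilon)$ is the largest $K$ such that, for some such $C$ and some $z^0$, the steps $d^0,\dots,d^{K-1}$ are defined and have norm at least $\epsilon$. The letters $c$ and $A$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

For the max-cut problem on a graph with Laplacian $L$, the matrix prescribed in [2] is $I+L/4$. We absorb the factor $1/4$ into the weights and write $C=I+L$. Then $\operatorname{Re}(\bar z_v(Cz)_v)\ge1$, so (2) is always defined.

Expanding $f$ and using (2) gives
$$f(z^{k+1})-f(z^k)=\sum_v|(Cz^k)_v|\,|d_v^k|^2+(d^k)^*Cd^k\ge\|d^k\|^2.\tag{4}$$
The first lemma is a slight refinement of the argument in [2].

**Lemma 1.** *We have $K\le n(\kappa-1)/\epsilon^2$. If $\epsilon>2\sqrt n\,(\kappa-1)/(\kappa+1)$, then $K=0$.*

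*Proof.* Since $n\le f\le\kappa n$, the first claim follows from (4). For the second, put $y=2Cz/(\kappa+1)$. Then $\|y-z\|\le\sqrt n\,(\kappa-1)/(\kappa+1)$ and $|y_v/|y_v|-z_v|\le2|y_v-z_v|$. □

**Lemma 2.** *Every run of (2) satisfies $\sum_k\|d^k\|\le16\kappa n^{3/2}18^n$.*

*Proof.* The gradient $g$ of $f$ on the torus has components $2\operatorname{Im}(\bar z_v(Cz)_v)$. Thus $q=\|g\|^2$ is a polynomial of degree at most four on $\mathbb R^{2n}$. For $t\in f(\mathbb T^n)$, let $s(t)$ be the minimum of $\|g\|$ on the level set $\{f=t\}$. We first show that
$$\int\frac{dt}{s(t)}\le4n\,18^n.\tag{5}$$

Put $h_v=|z_v|^2-1$. For $a\in\mathbb R^{2n}$, consider the system
$$\lambda\nabla f+\sum_v\nu_v\nabla h_v-\nabla q=a,\qquad h_1=\dots=h_n=0$$
in the $3n+1$ real unknowns $(z,\lambda,\nu)$. By Sard's theorem, its solution set $\Gamma$ is a smooth curve for almost every $a$. Fix one real coordinate of $z$. For almost every value of that coordinate, the resulting square system has only nonsingular real solutions. By Bézout's theorem there are at most $3^{2n}2^n=18^n$ of them. Integrating over $[-1,1]$ and summing over the $2n$ coordinates gives $\int_\Gamma\|dz\|\le4n\,18^n$.

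If $t$ is a regular value of $f$, a minimizer of $q+a\cdot z$ on $\{f=t\}$ gives a point of $\Gamma$ at which $q\le s(t)^2+2\sqrt n\|a\|$. Since $|df|\le\sqrt q\,\|dz\|$ along $\Gamma$, the area formula yields
$$\int\big(s(t)^2+2\sqrt n\|a\|\big)^{-1/2}dt\le4n\,18^n.$$
Letting $a\to0$ proves (5).

Now let $z$ lie on a shortest geodesic from $z^k$ to $z^{k+1}$. Writing $Cz=Cz^k+C(z-z^k)$ and using (2), we obtain
$$\|g(z)\|\le2\kappa\sqrt n\|d^k\|+2\kappa\|d^k\|\le4\kappa\sqrt n\|d^k\|.$$
By continuity, this bounds $s(t)$ for all $t\in[f(z^k),f(z^{k+1})]$. By (4), that interval contributes at least $\|d^k\|/(4\kappa\sqrt n)$ to (5). Summing over $k$ completes the proof. □

Lemmas 1 and 2 give the upper bound in (3).

## 3. Phase Networks and an Angle Doubler

It is convenient to work with complex coefficients and a fixed reference direction. A *phase network* has variables $z_a=e^{i\vartheta_a}$, a ground node $*$ with $z_*=1$, and an energy $E$. Up to a constant, $E$ is a sum of listed terms
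$$w\operatorname{Re}(i^t\bar z_az_b),\qquad a\ne b,\quad t\in\mathbb Z_4,\quad w>0.$$
Let $D_a$ be the total weight of the terms that involve $a$, and write $\partial_aE=\partial E/\partial\vartheta_a$. The next lemma turns a network into a max-cut problem.

**Lemma 3.** *Assign a positive integer $m_a$ to every node, including the ground. There is a graph with nonnegative weights, at most $8\sum_am_a$ vertices, and $\lambda_{\max}(L)\le4\max_aD_a/m_a$, on which (2) has an invariant set parametrized by the phases $\vartheta_a$, $a\neq *$. On this set, one iteration is*
$$\vartheta_a^+=\vartheta_a-\arctan\frac{\partial_aE}{\mu_a},\qquad m_a+2D_a\le\mu_a\le m_a+4D_a,\tag{6}$$
*where $\mu_a$ depends on the current point. Moreover,*
$$\|d\|^2=8\sum_{a\ne *}m_a|z_a^+-z_a|^2,\qquad E-E^+\ge\frac25\sum_{a\ne *}\frac{(\partial_aE)^2}{\mu_a}.\tag{7}$$

*Proof.* For each node $a$ and each $s\in\mathbb Z_4$, take a class $V_{a,s}$ of $m_a$ vertices with value $i^sz_a$. For each term and each $s$, join $V_{a,s}$ completely to $V_{b,s+t}$ by equal weights of sum $w$. For $a\ne*$ and $s=0,1$, join $V_{a,s}$ to $V_{a,s+2}$ in the same way, with total weight $D_a$. Finally, take a second copy of the graph with conjugate values, and identify its class $V_{*,s}$ with the class $V_{*,-s}$ of the first copy.

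A vertex belonging to $a$ has weighted degree $2D_a/m_a$, which gives the eigenvalue bound. At a ground vertex $v$, the two copies make conjugate contributions to $\bar z_v(Cz)_v$, so $v$ does not move. At $v\in V_{a,s}$ with $a\ne*$, we have
$$m_a\bar z_v(Cz)_v=m_a+3D_a-\sum w\,i^t\bar z_az_b=\mu_a-i\,\partial_aE,$$
where the sum runs over the terms at $a$, each written with $\bar z_a$ first. This proves invariance, (6), and the formula for $\|d\|$.

On the invariant set, $f=\text{const}-16E$. Hence (4) gives $E-E^+\ge\frac12\sum\mu_a|z_a^+-z_a|^2$. Since $|\partial_aE|\le D_a\le\mu_a/2$, we have $|z_a^+-z_a|^2\ge\frac45(\partial_aE/\mu_a)^2$, and (7) follows. □

We next build a network that squares its input and has no degenerate position. For $z\in\mathbb T$, the numbers $p=(2z-1)/(2-z)$ and $q=(2z-i)/(2+iz)$ have modulus one. The vector
$$Y(z)=(z^2,\ p,\ zp,\ z^2p,\ q,\ zq,\ z^2q,\ pq)\in\mathbb T^8$$
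is a common zero of the five forms
$$\begin{aligned}
\ell_1&=2y_2-y_3-2z+1,\\
\ell_2&=2y_5+iy_6-2z+i,\\
\ell_3&=(4-i)y_2-(4+i)y_5-(2+2i)y_8+2-2i,\\
\ell_4&=2y_3-y_4-2y_1+z,\\
\ell_5&=2y_6+iy_7-2y_1+iz.
\end{aligned}$$
The coefficients are Gaussian integers. Expanding each square separately therefore exhibits $G(z,y)=\sum_r|\ell_r|^2$ as the energy of a phase network.

Write $Y(e^{it})=e^{i\psi(t)}$ componentwise, with $\psi$ smooth and $\psi_1(t)=2t$. The derivative $\psi'$ is periodic, hence bounded. For $\xi\in\mathbb R^8$, put
$$g(t,\xi)=G\big(e^{it},e^{i(\psi(t)+\xi)}\big).$$

**Lemma 4.** *For all $t$ and all sufficiently small $|\xi|$, uniformly in $t$,*
$$g_{\xi\xi}\succeq cI,\qquad|g_\xi|+|g_{t\xi}|\le A|\xi|,\qquad|g_t|+|g_{tt}|\le A|\xi|^2.$$

*Proof.* The function $g$ is smooth, periodic in $t$, and vanishes to second order at $\xi=0$. It suffices to show that $g_{\xi\xi}(t,0)$ is nonsingular. A real vector $\zeta$ in its kernel annihilates the linearization of every $\ell_r$. The first three forms give
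$$2\zeta_2=z\zeta_3,\qquad2\zeta_5=-iz\zeta_6,\qquad(4-i)p\zeta_2-(4+i)q\zeta_5=(2+2i)pq\zeta_8.$$
We claim that $\zeta_2,\zeta_3,\zeta_5,\zeta_6,\zeta_8$ vanish. This is immediate unless $z^4=1$. If $z=\pm1$, then $\zeta_5=\zeta_6=0$, and $(1+i)q$ is a real multiple of $7-i$ or $1-7i$. Neither is parallel to $4-i$, so the claim follows. If $z=\pm i$, then $\zeta_2=\zeta_3=0$, and $(1+i)p$ is a real multiple of $7+i$ or $1+7i$. Neither is parallel to $4+i$, and the claim follows again.

The last two forms now give $2\zeta_1=-p\zeta_4=iq\zeta_7$. The number $p$ is real only for $z=\pm1$, and then $iq$ is not real. Hence $\zeta=0$. □

## 4. The Lower Bound for the Max-Cut Problem

We connect $J$ doublers in series. Level $0$ consists of one node $z_0$. Level $j\ge1$ consists of eight nodes $y^{(j)}\in\mathbb T^8$, the first of which is called $z_j$. The *output* $o$ is the node $z_J$. The energy is
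$$E=\tau w_0\operatorname{Re}z_0+\sum_{j=1}^Jw_jG(z_{j-1},y^{(j)}),\tag{8}$$
where $\tau$ is a small constant and
$$w_j=w_02^{-j}b_j,\qquad b_j=(3/2)^{\min(j,J-j)}.$$
The first term of (8) turns $z_0$ slowly, and the output turns about $2^J$ times as far. The weights are chosen so that
$$\frac13\le\frac{w_{j+1}}{w_j}\le\frac34,\qquad\sum_j\frac1{b_j}\le6,\qquad w_J=2^{-J}w_0.\tag{9}$$
A node $a$ of level $j(a)$ has $D_a\asymp w_{j(a)}$, and $D_*\le Aw_0$.

Let $\theta_j$ be the phase of $z_j$, and write the phases of $y^{(j)}$ as $\psi(\theta_{j-1})+\xi_j$. We use $\theta=\theta_J$ and $\xi=(\xi_1,\dots,\xi_J)$ as coordinates. Since $\theta_j=2\theta_{j-1}+\xi_{j,1}$,
$$\theta_{j-1}=2^{j-1-J}\theta-\sum_{l\ge j}2^{j-1-l}\xi_{l,1}.\tag{10}$$
The symbol $\partial_aE$ still refers to the original phases. For a small constant $\rho\le\pi/6$, define
$$\mathcal I=[2^J\pi/3,\ 2^{J+1}\pi/3],\qquad\mathcal B=\{\xi:\max_j|\xi_j|\le\rho\}.$$
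On $\mathcal I\times\mathcal B$ we have $\sin\theta_0\ge1/2$. We choose $\rho$ first and then $\tau$. The constants in the proofs of the next two lemmas do not depend on these choices.

**Lemma 5.** *For $\theta\in\mathcal I$, the function $E(\theta,\cdot)$ has a unique minimizer $\xi^*$ on $\mathcal B$. Its minimum $\phi(\theta)$ is continuously differentiable, and*
$$|\xi_j^*|\le A\tau,\qquad\tau w_J/4\le-\phi'(\theta)\le2\tau w_J.\tag{11}$$
*On $\mathcal I\times\mathcal B$, the excess $V=E-\phi(\theta)$ satisfies*
$$c\sum_jw_j|\xi_j-\xi_j^*|^2\le V\le A\sum_{a\ne o,*}\frac{(\partial_aE)^2}{w_{j(a)}},\qquad|\partial_oE-\phi'|\le A\sqrt{w_JV}.\tag{12}$$

*Proof.* Put $\|\zeta\|_w^2=\sum_jw_j|\zeta_j|^2$. If $\xi$ moves with velocity $\zeta$ at fixed $\theta$, let $\sigma_j$ be the velocity of $\theta_{j-1}$. By (9) and (10),
$$\sqrt{w_j}\,|\sigma_j|\le\sum_{l\ge j}(\sqrt3/2)^{l-j}\sqrt{w_l}\,|\zeta_l|.$$
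Young's convolution inequality gives
$$\sum_jw_j\sigma_j^2\le A\|\zeta\|_w^2.\tag{13}$$
By Lemma 4 and (13), the second derivative of $E$ in the direction $\zeta$ is at least $(c-A\rho-A\tau)\|\zeta\|_w^2$. Thus $E(\theta,\cdot)$ is strongly convex in this norm. Its minimizer is unique, and $\phi'=E_\theta(\theta,\xi^*)$ by the envelope theorem.

At $(\theta,\xi^*)$, define
$$P_0=-\tau w_0\sin\theta_0,\qquad2P_j=P_{j-1}+w_jg_t(\theta_{j-1},\xi_j^*).$$
The chain rule gives $\phi'=P_J$ and $E_{\xi_j}=w_jg_\xi-P_je_1$. Minimality implies $\langle E_{\xi_j},\xi_j^*\rangle\le0$. Lemma 4 therefore yields
$$w_j|\xi_j^*|\le A|P_j|,\qquad|2P_j-P_{j-1}|\le A|\xi_j^*|\,|P_j|.$$
For small $\rho$, it follows that $|P_j|\le|P_{j-1}|$. If $2^{j-1}|P_{j-1}|\le2|P_0|$, we then obtain
$$|\xi_j^*|\le A\tau/b_j,\qquad2P_j=P_{j-1}\big(1+O(\tau/b_j)\big).$$
Since $\sum1/b_j\le6$, induction shows for small $\tau$ that $2^jP_j/P_0\in[1/2,2]$ for every $j$. This proves (11), and shows that $\xi^*$ is interior.

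The first inequality of (12) is strong convexity. For the second, let $\dot\vartheta_a$ be the phase velocities induced at $(\theta,\xi)$ by $\zeta=\xi-\xi^*$. Convexity gives $V\le\sum_{a\ne o,*}\partial_aE\,\dot\vartheta_a$. By (13), $\sum_aw_{j(a)}\dot\vartheta_a^2\le A\|\zeta\|_w^2\le AV$. The Cauchy–Schwarz inequality now gives the claim.

Finally, $\partial_oE$ is the first component of $w_Jg_\xi(\theta_{J-1},\xi_J)$. It equals $P_J$ at $\xi^*$, by stationarity, and elsewhere differs from $P_J$ by at most $Aw_J|\xi_J-\xi_J^*|$. □

We now give the output a large multiplicity $m$. Its motion then makes every step long, and it moves slowly enough for the other nodes to stay near $\xi^*$. Put $\beta=\kappa-1$, and apply Lemma 3 with $m_o=m$ and $m_a=\lceil4D_a/\beta\rceil$ for $a\ne o$.

**Lemma 6.** *There is an absolute constant $\gamma\in(0,1/2)$ with the following property. Suppose that*
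$$m\ge1/\gamma,\qquad1\le J\le m,\qquad w_0\le\beta m,\qquad w_J\le\gamma m\min(1,\beta).\tag{14}$$
*Then the graph has at most $Am$ vertices, and the spectrum of $I+L$ lies in $[1,\kappa]$. With $\omega=\tau w_J/m$, there is a run whose first $\lceil c2^J/\omega\rceil$ steps all have norm at least $c\sqrt m\,\omega$.*

*Proof.* By (9), the number of vertices is at most $A(m+J+w_0/\beta)\le Am$. For small $\gamma$ we have $4D_o\le m\min(1,\beta)$. This gives the spectral bound and $m\le\mu_o\le2m$. For the other variable nodes, (6) and (14) give
$$cw_{j(a)}\le\mu_a\le1+\frac{Aw_{j(a)}}{\min(1,\beta)}\le\frac{A\gamma m}{w_J}\,w_{j(a)}.\tag{15}$$

Start at the left end of $\mathcal I$ with $\xi=\xi^*$. We show by induction that
$$\xi\in\mathcal B,\qquad V\le\sqrt\gamma\,\tau^2w_J\tag{16}$$
for as long as $\theta\in\mathcal I$. Assume (16). By (11) and (12), $|\xi_j|\le A\tau$ for all $j$, and $-\partial_oE\asymp\tau w_J$. Hence
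$$\theta^+-\theta\asymp\omega.\tag{17}$$
Lemma 4 gives $|\partial_aE|\le A\tau w_{j(a)}$, so every phase moves by at most $A\tau$. Thus $\xi^+\in\mathcal B$ for small $\tau$.

If $\theta^+\in\mathcal I$, then (7), (11), (12), (15), and (17) give
$$V^+\le V-\frac25\sum_{a\ne o,*}\frac{(\partial_aE)^2}{\mu_a}+A\tau w_J\omega\le\Big(1-\frac{cw_J}{\gamma m}\Big)V+\frac{Aw_J}{m}\,\tau^2w_J.$$
We may take $c\le1$, so the coefficient of $V$ is nonnegative by (14). Thus (16) is preserved once $\sqrt\gamma\le c/A$.

By (17), crossing $\mathcal I$ takes at least $c2^J/\omega$ steps. By (7), each has norm at least $c\sqrt m\,\omega$. □

**Theorem 7.** *There are absolute constants $c>0$ and $n_0$ such that (3) holds for all $n\ge n_0$, $\kappa>1$, and $0<\epsilon\le c\sqrt n\,(\kappa-1)/(\kappa+1)$. The lower bound is attained by $C=I+L$ for a graph with nonnegative weights.*

*Proof.* Take $m=\lfloor n/A\rfloor$, with $A$ from the vertex count in Lemma 6. Choose $w_J\asymp\epsilon\sqrt m$ so that the step bound in that lemma equals $\epsilon$. The assumptions on $n$ and $\epsilon$ give the first and last conditions of (14). The other two hold with
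$$J=\min\{m,\lfloor\log_2(\beta m/w_J)\rfloor\},\qquad w_0=2^Jw_J.$$
Add isolated vertices to reach $n$. The number of steps is at least
$$c\,2^J\sqrt m/\epsilon\ge c\min\{\beta m/\epsilon^2,\ 2^m/\epsilon\}.$$
The upper bound was proved in Section 2. □

For example, $K(n,2,\epsilon)\asymp n/\epsilon^2$ when $2^{-cn}\le\epsilon\le c\sqrt n$, and $K(n,2,\epsilon)=2^{\Theta(n)}/\epsilon$ for smaller $\epsilon$. The lower bound also applies to iteration (2) with unit vectors in $\mathbb R^r$, for every $r\ge2$, because vectors that start in a plane stay in it.

## 5. The Lower Bound for Random Initial Points

The initial point in Section 4 is special. We now construct a chain that assembles itself when the $z_v^0$ are independent and uniform on $\mathbb T$.

### 5.1. The Graph

Choose a new small constant $\tau$, then a large constant $B$, and then a large integer $J$. Until the end of the proof of Lemma 10, implied constants and exponents are independent of $\tau$ and $B$. Put
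$$\eta=J^{-5},\qquad h=\eta^4/16,\qquad\Lambda=J^B,\qquad r_j=j^22^{-j}.$$

Take triangles $0,\dots,J$ with edge weights $\Lambda$, called *wheels*. A wheel is *regular* if its three values sum to zero. It is then equilateral, and we denote the value of its first vertex by $Z_j=e^{i\theta_j}$. Every complex multiple of $Z_j$ is a nonnegative combination of the three values, with coefficients of comparable total size. Reversing the orientation of the wheel conjugates the multiplier.

For $1\le j<J$, add ten vertices, the *followers* of stage $j$, indexed by a fifth root of unity $\zeta$ and a sign. Join each to wheels $j-1,j,j+1$ so that, for regular wheels, the weighted sum of its neighbours is
$$F=\frac{\eta r_j}{10}(1+\operatorname{Re}\zeta)\big(\zeta Z_j+\eta(Z_{j+1}\pm Z_{j-1})\big).$$
A change of orientation only permutes these ten sums. In any configuration, we call $-F/|F|$ the *target* of the follower, where $F$ is its actual neighbour sum.

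For $1\le j<J$, join the first vertices of wheels $j$ and $j+1$ with weight $\eta r_j(\eta/2-3\eta^3/16)$. Join the first vertices of wheels $0$ and $1$ with weight $h\tau$. The edges that leave wheel $j$ have total weight at most $2^{-j}$.

Let $H=\sum w_{uv}\operatorname{Re}(\bar z_uz_v)$, summed over the edges that do not belong to a wheel. Define
$$\varphi_j=\theta_j-\theta_{j-1},\qquad\delta_j=\varphi_{j+1}+2\varphi_j,\qquad U=\tau\cos\varphi_1+\sum_{j=1}^{J-1}r_j\cos\delta_j,$$
and write $\partial_j=\partial/\partial\theta_j$.

**Lemma 8.** *For regular wheels, $H$ is minimized by placing all followers at their targets. The minimum is $\mathrm{const}+h(U+S)$, where $S=O(\eta)$ and $\partial_jS=O(J^{-3}2^{-j})$.*

*Proof.* The least contribution of a follower is $-|F|$, attained at its target. We use
$$|1+x|=1+\operatorname{Re}x+\tfrac14(|x|^2-\operatorname{Re}x^2)-\tfrac18(|x|^2\operatorname{Re}x-\operatorname{Re}x^3)+O(|x|^4)$$
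with $x=\eta\bar\zeta y$ and $y=e^{i\varphi_{j+1}}\pm e^{-i\varphi_j}$. Averaging over $\zeta$ with weight $1+\operatorname{Re}\zeta$ gives
$$1+\frac\eta2\operatorname{Re}y+\frac{\eta^2}4|y|^2-\frac{\eta^3}{16}|y|^2\operatorname{Re}y+O(\eta^4).$$
Over the two signs, the averages of $\operatorname{Re}y$, $|y|^2$, and $|y|^2\operatorname{Re}y$ are $\cos\varphi_{j+1}$, $2$, and $3\cos\varphi_{j+1}+\cos\delta_j$.

The edge between wheels $j$ and $j+1$ cancels the terms in $\cos\varphi_{j+1}$. Stage $j$ thus contributes $\mathrm{const}+hr_j\cos\delta_j+O(h\eta r_j)$. The remainder depends only on $\theta_{j-1},\theta_j,\theta_{j+1}$, and its first derivatives obey the same bound. □

### 5.2. Analysis of the Iteration

Write $\Delta$ for the change in one iteration. The next lemma shows that the wheels follow an approximate gradient descent for $U$.

**Lemma 9.** *There are integers $k_0=O(J)$ and $k_0\le R=J^{O(1)}$ such that the following statements hold with probability $1-O(1/J)$.*

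*(i) For $k\ge k_0$, wheel $j$ is within $O(2^{-j}/\Lambda)$ of a regular wheel of phase $\theta_j^k$. Here $\Delta\theta_j$ is the mean angle through which its vertices turn, and $\Delta\theta_j=O(2^{-j}/\Lambda)$.*

*(ii) A wheel that starts within a small distance $\gamma$ of a regular wheel moves by $O(\gamma)+o(1)$ before time $k_0$.*

*(iii) For $k\ge R2^j$, the followers adjacent to wheel $j$ are within $\eta h$ of their targets, and*
$$p_j:=\frac{3(1+3\Lambda)}h\,\Delta\theta_j=-\partial_jU+O(J^{-3}2^{-j}).\tag{18}$$

*Proof.* Let $s$ be the sum of the values of wheel $j$. Its vertex $v$ moves to the direction of
$$z_v-\lambda s+e_v,\qquad\lambda=\frac\Lambda{1+3\Lambda},\qquad|e_v|\le2^{-j}/\Lambda,\tag{19}$$
where $e_v$ comes from the edges that leave the wheel.

First consider an isolated wheel, for which $e_v=0$ and $f=3+\Lambda(9-|s|^2)$. Suppose that $0<|s|\le1$, and rotate so that $s>0$. Each $\operatorname{Re}z_v$ is within $(\operatorname{Im}z_v)^2$ of $\pm1$, and a sum of three signs is odd. Hence $1-s\le\sum_v(\operatorname{Im}z_v)^2$. Since $|d_v|\ge cs|\operatorname{Im}z_v|$ and $|(Cz)_v|\ge2\Lambda$, identity (4) gives
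$$|s^+|\le|s|-c|s|(1-|s|).\tag{20}$$

With probability $1-O(1/J)$, the initial values within each wheel are at mutual distances at least $J^{-2}$. The triangle they form has area at least $J^{-6}/4$. The directions from its centroid $s/3$ to its vertices therefore cut the circle into arcs $\alpha_1,\alpha_2,\alpha_3\le\pi-cJ^{-6}$. The sum $s'$ of these directions satisfies
$$1-|s'|^2=8\prod_l\cos(\alpha_l/2)\ge cJ^{-18}.$$
Also $|z_v-s/3|\ge\frac16\sum_u|z_u-z_v|^2\ge J^{-4}/3$ and $\lambda=1/3+O(1/\Lambda)$. For large $B$, one iteration thus gives $|s|\le1-cJ^{-18}$. By (20), $O(\log J)$ iterations give $|s|\le J^{-3}$.

The isolated map has a bounded Lipschitz constant where $|s|\le2$. During these iterations, the true wheel therefore stays within $J^{O(1)}/\Lambda\le J^{-3}$ of the isolated one. Afterwards, (19) and (20) give
$$|s^+|\le(1-c)|s|+A2^{-j}/\Lambda,\qquad|d_v|\le A(|s|+2^{-j}/\Lambda).$$
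Thus $|s|=O(2^{-j}/\Lambda)$ from some time $k_0=O(J)$ on, which proves (i). The same two inequalities prove (ii). They also show that, at time $k_0$, each wheel is within $O(J^{-3})$ of a position determined by its own initial values.

A follower moves by $O(\eta k_0)=O(J^{-4})$ before time $k_0$, and its initial value is independent of those of the wheels. Let $\alpha\in[0,\pi]$ be its angle to its target. With probability $1-O(1/J)$, every follower has $\alpha\le\pi-J^{-2}$ at time $k_0$. A follower moves along the short arc towards its target, and $|F|\asymp\eta r_j$. By (i), its target moves by $O(2^{-j}/\Lambda)$ per iteration. Hence
$$\alpha^+\le\alpha-c\eta2^{-j}\sin\alpha+A2^{-j}/\Lambda.$$
For large $B$, the angle falls by at least $c\eta^2h2^{-j}$ per iteration while it lies in $[\eta h/2,\pi-J^{-2}]$. It never rises by more than $A/\Lambda$. This proves the first part of (iii).

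Finally, $\sum_v\operatorname{Im}(s\bar z_v)=0$. Expanding the arguments in (19) and summing over wheel $j$ gives
$$3(1+3\Lambda)\Delta\theta_j=-\sum_v\frac{\partial H}{\partial\arg z_v}+O(4^{-j}/\Lambda).$$
Making the wheels regular and placing the followers at their targets changes the sum by $O(\eta h2^{-j})$. In that configuration, the sum is the derivative of the minimum in Lemma 8. This proves (18). □

The angles $\delta_j$ need not start near their optimal values, and they may slip by whole turns. We show that the available increase of $f$ is too small for these slips to move $\varphi_1$ far.

**Lemma 10.** *There are absolute constants $\pi_0,B'>0$ such that, for every large $J$, some graph with nonnegative weights, at most $13J$ vertices, and weighted degrees at most $J^{B'}$ has the following property. With probability at least $\pi_0$,*
$$\|d^k\|\ge2^{-J}J^{-B'}\qquad\text{for all }0\le k\le4^J.$$

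*Proof.* Use the graph above. Choose a constant $J_0=J_0(\tau)$ with $\sum_{j\ge J_0}r_j\le\tau/4$. Require wheels $0,\dots,J_0$ to start within a sufficiently small constant distance of regular wheels with $\varphi_1=\pi/2$ and $\delta_j=\pi$ for $j<J_0$. The intersection of this event with that of Lemma 9 has probability bounded below independently of $J$. We work on this intersection.

*The available increase.* Put $k_*=\lceil R/(\eta h)\rceil$. By Lemma 9(i), the phases $\theta_j$ move by $o(1)$ between $k_0$ and $k_*$, for large $B$. Thus $U-\min U\le3\tau$ at time $k_*$.

At that time, the followers not covered by Lemma 9(iii) carry total weight $O(\eta h)$. So $H\le\mathrm{const}+hU+O(\eta h)$ at $k_*$, while $H\ge\mathrm{const}+hU-O(\eta h)$ at all later times, with the constant of Lemma 8. Moreover,
$$f=\mathrm{const}-2H-\Lambda\sum_j|s_j|^2,$$
where $s_j$ is the sum of wheel $j$, and the last term is $O(1/\Lambda)$. Hence $f$ increases by at most $Ah\tau$ after $k_*$. By (4), each iteration increases it by at least $c\Lambda\|\Delta\theta\|^2$. Consequently,
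$$\sum_{k\ge k_*}\|p\|\,\|\Delta\theta\|\le A\tau.\tag{21}$$

*The slips.* Put $t_0=\tau\sin\varphi_1$, $t_j=r_j\sin\delta_j$ for $1\le j<J$, and $t_J=0$. Differentiating $U$ gives
$$2t_l+t_{l-1}=-\sum_{l'\ge l}\partial_{l'}U,\qquad1\le l\le J.\tag{22}$$
Fix $1\le j<J$, and let $N\ge j$ be least with $r_N\le\tau2^{-j}$. Then $N\le j+A\log(j/\tau)$. Between $k_0$ and $k_j=\max(k_*,R2^N)$, the angle $\delta_j$ moves by at most $J^{O(1)}/\Lambda=o(1)$.

Now let $k\ge k_j$ and $l\le j$. In (22), apply (18) to the terms with $l'\le N$. The remaining terms sum to $O(r_N)$, again by (22). We obtain
$$|2t_l+t_{l-1}|\le\sqrt N\|p\|+A\tau2^{-l}.$$
Solving this recursion from $|t_0|\le\tau$ gives
$$|t_j|\le\sqrt N\|p\|+A\tau j2^{-j}.$$

Put $\sigma=\tau^{1/4}$. For small $\tau$, every such iteration with $|\sin\delta_j|\ge\sigma$ has $\|p\|\ge\sigma r_j/(2\sqrt N)$. By (21), the sum of $|\Delta\delta_j|$ over these iterations is at most
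$$\frac{A\tau\sqrt N}{\sigma r_j}\le A\sigma2^jj^{-3/2}.$$
In any interval of length $D$, the set where $|\sin|\ge2\sigma$ has measure at least $D/2-A\sigma$. Since single steps are $o(1)$, only the iterations just counted can cross this set. It follows that, for all $k\ge k_0$,
$$\sum_j2^{-j}|\delta_j^k-\delta_j^{k_0}|\le A\sigma+o(1).\tag{23}$$

*The length of the steps.* We have
$$\varphi_1=(-2)^{1-J}\varphi_J-\sum_{j=1}^{J-1}(-2)^{-j}\delta_j.$$
By Lemma 9(i), $\varphi_J$ moves by $O(2^J/\Lambda)$ in $4^J$ iterations. With (23), this shows that $\sin\varphi_1\ge1/2$ for $k_0\le k\le4^J$, provided $\tau$ is small. For $R2^J\le k\le4^J$, equations (18) and (22) then give
$$\frac\tau2\le t_0=\sum_{l=1}^J(-2)^{l-1}(2t_l+t_{l-1})\le2^J\sqrt J\,\|p\|+O(J^{-2}).$$
Hence $\|d^k\|\ge c\|\Delta\theta\|\ge c\tau h2^{-J}/(\Lambda\sqrt J)$.

To cover $k<R2^J$, add a separate edge of weight $w=1/(10R2^J)$. With constant probability, independently of the rest, the angle between its ends starts in $[\pi/3,\pi/2]$. This angle grows by at most $2w$ per iteration, so it stays in $[\pi/3,2\pi/3]$ until time $R2^J$. During this period each end moves by at least $cw$ per iteration.

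The graph has $13J-5$ vertices, and a sufficiently large $B'$ gives all the stated bounds. □

**Theorem 11.** *There are absolute constants $c,A,n_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le1$, and $\ell=\log_2(n/\epsilon)\le cn$. There is an $n$-vertex graph with nonnegative weights such that $C=I+L$ has condition number at most $\ell^A$ and, from a uniformly random initial point, the algorithm performs at least*
$$\frac{n}{\epsilon^2\ell^A}$$
*iterations with probability at least $1-e^{-cn/\ell}$.*

*Proof.* Let $J$ be the largest integer with $2^JJ^{B'+1}\le\sqrt n/\epsilon$. Then $J\le\ell$, and $J$ is large when $n$ is large. Take $N=\lfloor n/(13J)\rfloor$ disjoint copies of the graph in Lemma 10, and add isolated vertices to reach $n$. The condition number is at most $1+2J^{B'}$.

The copies evolve independently. By Chernoff's inequality, at least $\pi_0N/2$ of them satisfy the conclusion of Lemma 10, with probability at least $1-e^{-\pi_0N/8}$. On this event, for all $k\le4^J$,
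$$\|d^k\|\ge\sqrt{\pi_0N/2}\;2^{-J}J^{-B'}\ge\sqrt n\,2^{-J}J^{-B'-1}\ge\epsilon.$$
The maximality of $J$ gives $4^J\ge n/(\epsilon^2\ell^A)$. □

## 6. Conclusion

Once $\kappa$ is replaced by $\kappa-1$, the iteration bound of Mu and Zhang is optimal up to an absolute constant in $n$, $\kappa$, and $\epsilon$ simultaneously, throughout the range stated in the abstract. For fixed $\kappa$, its order can be improved only when the tolerance is exponentially small in $n$, or so large that the first step passes the stopping test. For suitable polylogarithmic condition numbers, a random initial point saves at most polylogarithmic factors in the worst case.

Both constructions use weighted graphs. We have not determined whether Theorem 11 holds with $\kappa<2$ or without the logarithmic loss. The base of the exponential in (3), and the need for the factor $\kappa$ in its last term, also remain open.
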